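# The Privacy Cost of Stealthy Attack Detection by Secret Topology Switching in Second-Order Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how much a monitor must learn about a noise-free second-order consensus network in order to detect stealthy attacks by topology switching. Privacy loss is the number of independent linear functionals of the initial disagreement that the output reveals, out of $2N-2$ for $N$ agents. We consider any connected graph with $N\ge4$ whose links can be switched off and whose gains satisfy a bound independent of $N$. We construct a randomly timed switching signal, organized in rounds, that achieves consensus and reveals five such functionals through one velocity sensor. The attacker may corrupt every actuator and the sensor, but learns the switching with a delay of two rounds. After three initial rounds, almost surely, either an alarm is raised or the state is attack-free at one checkpoint per round. This holds up to a common motion of all agents, and exactly if the sensor is intact. Five is optimal among state-independent switching signals with finitely many topologies and position or velocity sensors. If the attacker sees the switching without delay, protection against $k<N$ compromised agents costs at least $2k$ functionals.

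## I. INTRODUCTION

A control center that monitors a multi-agent system has two conflicting tasks. Its measurements should expose any manipulation of the agents, including zero-dynamics attacks (ZDA) and covert attacks. They should also disclose little about the agents' states. Unobservability provides privacy, but an unobservable direction is also a place to hide an attack. This paper asks how large the unobservable subspace can be when the defender controls the communication topology.

*Literature review:* For fixed networks, undetectable attacks are characterized by zero dynamics and graph connectivity [2], [3]. Changing the dynamics to reveal them was proposed in [4], and secret random changes are the basis of moving target defense [5].

Mao et al. [6], [7] combined topology switching with privacy by unobservability, against ZDA variants whose designer knows the switching times and needs time to infer each topology. Under the conditions of [7, Th. 1], velocity measurements leave only the common translation of all positions unobservable. All relative positions and all velocities are revealed. Bahrami and Jafarnejadsani [1], whose model we use, treat ZDA and covert attacks by an attacker who does not know the switching times. Their scheme combines a central observer with protected local observers, and their general privacy guarantee concerns the same one-dimensional subspace. Detection under intermittent communication is studied in [8].

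Trade-offs between privacy and detection are known for time-invariant systems [9], [10]. In particular, [10] shows that opacity entails undetectable attacks for some choice of attack channels. To our knowledge, the least privacy loss compatible with detection under switching has not been determined, and no bound independent of $N$ has been given.

Our construction borrows two ideas. The first is that local time-varying couplings can generate a whole matrix group. This is known for first-order networks with freely chosen weights [11] and for undamped oscillators [12]. We need a version with damping, fixed positive weights and prescribed duration. The second is authentication by a secret hash [13] or a secret random encoding [14]. Here the network dynamics performs the encoding, and the attack continues while it does so.

*Statement of contributions:* There are three contributions, all for the noise-free model with $N\ge4$.

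First, under a gain condition on the links of a spanning tree, we design an on/off switching signal that achieves consensus. Its single output reveals only the mean velocity and five functionals of the disagreement (Theorem III.2).

Second, this signal defeats arbitrary actuator and sensor injections by an attacker whose knowledge of the switching is two rounds old (Theorem III.4). The guarantee holds almost surely at one checkpoint per round from the fourth round on, up to a common motion if the sensor is corrupted. It requires no local observers and no bound on the number of compromised agents.

Third, we prove matching limits (Theorem III.5). With finitely many topologies, four functionals never suffice. Against an undelayed attacker who holds $N-1$ agents, the entire disagreement must be revealed.

Section II formulates the problem. Section III presents the scheme and the results, Section IV gives an example, and Section V concludes. The main proofs are in the appendices.

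## II. PROBLEM FORMULATION

### A. Preliminaries

**Notation.** The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, the all-ones vector is $\mathbf 1$, and $\operatorname{ave}(x)=\mathbf 1^\top x/N$. For a subspace $S\subseteq\mathbb R^N$, let $S^2=\{(x,v):x,v\in S\}$. The *rigid* and *disagreement* subspaces are
$$\mathcal R=\operatorname{span}\{\mathbf 1\}^2,\qquad \mathcal D=(\mathbf 1^\perp)^2 .$$
Each $S^2$ carries the symplectic form $\omega((x,v),(x',v'))=x^\top v'-v^\top x'$. Its symplectic group $\mathrm{Sp}(S^2)$ is connected and transitive on nonzero vectors, and its Lie algebra $\mathfrak{sp}(S^2)$ is simple.

**Graph theory.** A *topology* $q$ is an undirected graph on $\{1,\dots,N\}$ with positive link weights $a_{ij}$ and Laplacian $\mathcal L_q$. It need not be connected. A *switching signal* $\sigma$ takes values in a finite set of topologies, is right-continuous, and switches finitely often in bounded time. It may be random, but it does not depend on the state.

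**Systems theory.** We write $\Phi(t,s)$ for the transition matrix of $\dot w=\mathbf A_{\sigma(t)}w$. At a switching time $s_k$, let $\Delta_k$ be the system matrix before $s_k$ minus the one after it.

**Lemma II.1 (Variation of a switching time).**

(i) Let $\dot w=\mathbf A_{\sigma(t)}w+u$, with a fixed initial state and a fixed locally integrable input. Then $w(t)$ is continuously differentiable in the switching times before $t$, and
$$\partial w(t)/\partial s_k=\Phi(t,s_k)\Delta_k w(s_k).\tag{1}$$

(ii) If $h$ is differentiable and the real random variable $s$ has a density, then almost surely $h(s)=0$ implies $h'(s)=0$.

*Proof:* Moving $s_k$ to $s_k+\varepsilon$ changes $w(t)$ by $\int_{s_k}^{s_k+\varepsilon}\Phi(t,s)\Delta_kw^\varepsilon(s)\,ds$, where $w^\varepsilon$ is the perturbed solution. This gives (i). Zeros of $h$ with $h'\ne0$ are isolated, hence countable, which gives (ii). ∎

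### B. Problem Statement

**System model.** As in [1], the state $\mathbf x=(x,v)$ of $N\ge4$ agents obeys
$$\dot{\mathbf x}=\mathbf A_{\sigma(t)}\mathbf x+\begin{bmatrix}0\\ u_a\end{bmatrix},\qquad \mathbf A_q=\begin{bmatrix}0&I\\-\alpha\mathcal L_q&-\gamma I\end{bmatrix},\qquad y=\mathbf C\mathbf x-u_s,\tag{2}$$
with $\alpha,\gamma>0$. The matrix $\mathbf C$ measures the position, the velocity, or both, of each agent in a nonempty set $\mathcal M$. A trajectory is *attack-free* if $u_a=0$ and $u_s=0$. *Consensus* means that $x_i-x_j\to0$ and $v_i\to0$ along all attack-free trajectories.

**Adversary model.** The signals $u_a\in\mathbb R^N$ and $u_s$ are locally integrable and otherwise unrestricted. The attacker knows the model, the law of $\sigma$ and the initial state $\mathbf x_0$, and may use private randomness. The last two are independent of the defender's random choices.

An attack has *delay* $\tau$ if its restriction to each $[0,t]$ is a measurable function of these data and of $\sigma$ on $[0,t-\tau]$. Such an attacker can compute the whole state up to time $t-\tau$. A ZDA or covert attack generated from a fixed model has every delay.

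**Detector.** The defender knows $\sigma$. An *alarm* is raised by time $t$ if no attack-free output agrees with $y$ almost everywhere on $[0,t]$. There are no false alarms.

**Definition II.2 (Leakage).** Let $\mathcal N$ be the set of initial states whose attack-free output vanishes for all time. The *leakage* $\ell(\sigma)$ is the codimension of $\mathcal N\cap\mathcal D$ in $\mathcal D$.

Thus $\ell\le2N-2$, with equality under the conditions of [7, Th. 1] for velocity outputs.

**Problem 1 (Least leakage).** Find the least leakage of a switching signal that achieves consensus and allows no attack to make a lasting, undetected change to the disagreement.

Our design uses the following resources.

**Assumption 1 (Defender's resources).** The only sensor is $y=v_1-u_s$. The defender can switch on and off the link $\{1,2\}$ and the links of a tree $\mathcal T$ spanning agents $2,\dots,N$. Every link of $\mathcal T$ satisfies $\alpha a_{ij}\ge3\gamma^2$.

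Every connected graph contains such a link and tree: label a leaf of a spanning tree as agent 1 and its neighbor as agent 2.

## III. PRIVACY PRESERVATION AND ATTACK DETECTION

Assumption 1 is in force in this section, except in Section III-E.

### A. System Partitioning

We use $N+1$ topologies: the empty one, each single link of $\mathcal T$, the tree $\mathcal T$, and the *contact link* $\{1,2\}$ alone. The free flow is $F(t)=e^{\mathbf A_\emptyset t}$, and it preserves every $S^2$. Put $p=e_2-(\mathbf 1-e_1)/(N-1)$ and
$$\mathcal Z=\operatorname{span}\{\mathbf 1,e_1\}^2,\qquad \mathcal P=\operatorname{span}\{p\}^2,\qquad \mathcal H_0=\{\xi:\xi_1=\xi_2=\mathbf 1^\top\xi=0\}^2 .$$
With $\mathcal H=\mathcal P\oplus\mathcal H_0$, the sum $\mathbb R^{2N}=\mathcal Z\oplus\mathcal H$ is orthogonal. Superscripts denote components in these subspaces. The $\mathcal P$-component of a state is determined by its $\mathcal Z$-component and the state of agent 2.

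While the contact link is off, $\mathcal Z$ and $\mathcal H$ are invariant, the flow on $\mathcal Z$ is $F$, and $\mathbf A_q+\frac\gamma2I\in\mathfrak{sp}(\mathcal H)$. While it is on, $\mathcal H_0$ is invariant and the flow on $\mathcal H_0$ is $F$.

A *word* is a finite sequence of topologies other than the contact link, with positive dwell times. If its duration is $T$, its transition on $\mathcal H$ lies in the manifold $e^{-\gamma T/2}\mathrm{Sp}(\mathcal H)$. The word is *regular* if the matrices $\Phi(T,s_k)\Delta_k\Phi(s_k,T)$ at its interior switching times span $\mathfrak{sp}(\mathcal H)$. By (1), this says that the map from those times to the transition is a submersion. It is an open condition.

**Lemma III.1 (Realizable transitions).**

(i) For every $g\in\mathrm{Sp}(\mathcal H)$ and all sufficiently large $T$, some word of duration $T$ has transition $gF(T)$.

(ii) A regular word exists.

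*Proof:* See Appendix A. ∎

### B. Attack Detection Scheme

In each round, agent 1 is first isolated. The other agents undo the previous secret encoding, add a hash of their state to agent 2, and apply a fresh encoding. Agent 1 then reads agent 2 through the contact link.

**Nominal round.** Fix $\eta\ne0$ with $\eta_1=\eta_2=\mathbf 1^\top\eta=0$. Let $z=p+\eta$, so that $z_2\neq0$. Concatenate seven copies of a regular word, called *blocks*, and then an interval with topology $\mathcal T$. By Lemma III.1(i), we can prepend a word so that the total transition on $\mathcal H$ is
$$G=\begin{bmatrix}\frac12I&zz^\top\\0&2I\end{bmatrix}F(T)=\begin{bmatrix}\frac12I&\frac{1-\nu}{2\gamma}I+\nu zz^\top\\0&2\nu I\end{bmatrix},\qquad \nu=e^{-\gamma T}.\tag{3}$$
Here the first factor is symplectic and $T$ is the total duration, which we take so large that $\nu<1/2$. The prepended word is counted as part of block 1. Block 7 ends at a time $b<T$.

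**Random rounds.** Round $r\ge1$ occupies $[(r-1)T,rT)$ and has the nominal block boundaries. The defender draws the following variables, all independently.

- The interior switching times $\theta_r$ of all blocks except block 4 are uniform on a small box around their nominal values. All these blocks remain regular on the box.
- The contact duration $\delta_r$ is uniform on a small interval around a small $\delta_*>0$.
- The key $\kappa_r\in\mathrm{Sp}(\mathcal P)\times\mathrm{Sp}(\mathcal H_0)$ has independent factors, each with a density on a small neighborhood of the identity. We set $\kappa_0=I$.

The blocks end at $b_r=(r-1)T+b$. The tree is then active until the *checkpoint* $t_r=rT-\delta_r$, and the contact link is active on $[t_r,rT)$.

The interior times of block 4 are chosen so that the transition $\Phi_r$ of the seven blocks satisfies
$$F(\delta_r)\,e^{\mathbf A_{\mathcal T}(t_r-b_r)}\,\Phi_r=\kappa_rG\kappa_{r-1}^{-1}\quad\text{on }\mathcal H.\tag{4}$$
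The nominal round solves (4) for $\delta_r=0$ and identity keys. Since block 4 is regular, its map from times to transitions has a smooth local right inverse. We fix one and use it to solve (4) for all nearby data.

### C. Privacy Preservation

**Theorem III.2 (Consensus with leakage five).** The ranges of the random variables can be chosen so that the following hold for every realization.

(i) The attack-free system reaches consensus exponentially fast.

(ii) Two initial states have the same attack-free output for all time if and only if they agree on
$$\operatorname{ave}(v),\quad v_1,\quad v_2,\quad x_1-\operatorname{ave}(x),\quad x_2-\operatorname{ave}(x),\quad \eta^\top v.\tag{5}$$
This is also equivalent to having the same output on $[0,3T]$. In particular, $\ell(\sigma)=5$.

*Proof:* See Appendix B. ∎

**Remark 1 (What remains private).** The initial positions of agents $3,\dots,N$ affect the output only through their sum. A common translation is invisible, so the consensus value is not revealed. The tree is hidden as well. Finitely many candidate trees can share the same $T$ and the same laws of $\delta_r$ and $\kappa_r$, and by (4) they then produce the same attack-free output. These are the privacy requirements posed in [1].

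### D. Attack Detectability Analysis

The main difficulty is that the attacker acts during the encoding, with an input that has no smoothness. The next lemma shows that an attack which keeps a single scalar predictable is equivalent to one perturbation before the blocks and one after them. Neither perturbation depends on the keys.

**Lemma III.3 (Rigidity of the encoding).** Fix an integrable $\mathcal H$-valued input on $[0,b]$. There are measurable functions $f(\theta),f'(\theta)\in\mathcal H$, which depend only on this input and on $\theta$ and vanish if the input does, with the following property.

Fix a transition $\Phi_*$ prescribed by (4), a state $w_0\in\mathcal H$, a nonzero linear functional $\psi$ on $\mathcal H$, and $\varrho\in\mathbb R$. For almost every $\theta$, the forced solution with $w(0)=w_0$ satisfies
$$\psi(w(b))=\varrho\quad\Longrightarrow\quad w(b)=\Phi_*\big(w_0+f(\theta)\big)+f'(\theta).$$

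*Proof:* See Appendix C. ∎

**Theorem III.4 (Attack detectability).** Use the signal of Theorem III.2, and consider any attack with delay $2T$. Almost surely there is an attack-free trajectory $\bar{\mathbf x}$ such that, for every $r\ge4$,
$$\text{no alarm by time }(r+1)T\quad\Longrightarrow\quad \mathbf x(t_r)-\bar{\mathbf x}(t_r)\in\mathcal R.\tag{6}$$
Moreover:

(i) If $u_s\equiv0$, or if agents 1 and 2 receive no injection, then $\mathcal R$ can be replaced by $\{0\}$.

(ii) If the attack vanishes on $[0,3T]$, then (6) and (i) hold with $\bar{\mathbf x}(0)=\mathbf x_0$.

*Proof:* See Appendix D. ∎

In particular, an attack that never raises an alarm cannot prevent agreement along the checkpoints.

**Remark 2 (Exceptions that cannot be removed).** An injection $u_a=\phi(t)\mathbf 1$ has the same effect under all topologies, so a corrupted sensor can always hide it. This accounts for $\mathcal R$ in (6).

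Nor can any switching signal give an almost sure guarantee at all times, once some agent $j$ is unmonitored. With positive probability, the attacker correctly guesses the topology on a short interval. It can then produce a smooth, compactly supported position deviation $\phi(t)e_j$ that leaves no trace.

**Remark 3 (The delay).** Replacing $(\alpha,\gamma)$ by $(c^2\alpha,c\gamma)$ preserves Assumption 1 and divides $T$ by $c$. Every positive delay is therefore covered by suitable gains. An attacker who reacts in real time to the output, or to the links of a compromised agent, is not covered.

### E. Fundamental Limits

We now allow any finite set of topologies and any $\mathbf C$ as in (2). An attack *evades detection* if $u_s=0$, if $u_a$ is supported in a bounded interval $[t',t'']$, and if the following event has positive probability. The output equals the attack-free output from $\mathbf x_0$ forever, while the state deviation is a nonzero element of $\mathcal D$ at every $t\ge t''$.

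Theorem III.4 excludes evasion by attacks with delay $2T$ that start after $3T$.

**Theorem III.5 (Lower bounds on leakage).** Let $\sigma$ achieve consensus almost surely, and let $T_0\ge0$.

(i) If $\Pr(\ell\le4)>0$, then some deterministic attack on at most three agents, starting after $T_0$, evades detection.

(ii) Suppose $\Pr(\ell<2k)>0$. On any set of $k$ agents that omits a monitored agent, some attack with delay zero, starting after $T_0$, evades detection.

(iii) Almost surely, if $\sigma$ uses a topology in which some agent is at finite distance $h$ from a monitored agent, then $\ell\ge2h$.

*Proof:* See Appendix E. ∎

Hence, under Assumption 1 and for attacks with delay $2T$, the answer to Problem 1 is five for every $N\ge4$. Part (ii) with $k=N-1$ shows that excluding evasion at zero delay forces $\ell=2N-2$. Part (iii) shows that networks of large diameter can have small leakage only by using disconnected topologies.

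## IV. ILLUSTRATIVE EXAMPLE

Consider a path of $19$ agents with unit weights, $\alpha=3$ and $\gamma=1$. Only the velocity of the end agent 1 is measured. The disagreement has dimension 36. By Theorem III.5(iii), a signal that achieves consensus and activates the whole path even once reveals all 36 dimensions.

The proposed signal with $\eta=e_3-e_4$ reveals five of them. For instance, permuting the initial positions of agents $3,\dots,19$ leaves the output unchanged.

Now let all 19 actuators be attacked after time $3T$, with delay $2T$ and an intact sensor. Almost surely, any change of the state at a checkpoint raises an alarm by the end of the next round.

## V. CONCLUSIONS

For noise-free second-order consensus under Assumption 1, detecting delayed attackers costs exactly five functionals of the initial disagreement, whatever the size of the network. Without the delay, it can cost all of them.

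We have not estimated the round length or the sensitivity to noise and timing errors. It also remains open whether a leakage depending only on $k$ suffices against $k$ undelayed attackers in sufficiently connected graphs.

## APPENDIX A: PROOF OF LEMMA III.1

**One link.** Suppose that only the link $\{i,j\}$ of $\mathcal T$ is switched. On the orthogonal complement of the plane $\operatorname{span}\{e_i-e_j\}^2$, the flow is $F$. On the plane, $\xi=x_i-x_j$ obeys
$$\ddot\xi+\gamma\dot\xi+\mu\xi=0,$$
where $\mu=2\alpha a_{ij}\ge6\gamma^2$ while the link is on. The last term is absent while it is off.

Normalize each transition of duration $t$ by the factor $e^{\gamma t/2}$, so that it lies in $\mathrm{SL}_2(\mathbb R)$. In a suitable basis, the normalized flow with the link on is the rotation $O(\Omega t)$, where $\Omega=(\mu-\gamma^2/4)^{1/2}$. We show in three steps that, for each $g\in\mathrm{SL}_2(\mathbb R)$, the transition $gF(T)$ is realizable for all large $T$.

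*Loops.* Let $M$ be the normalized free transition of duration $s$. Its trace is positive, so its polar decomposition $M=O(\vartheta)S$ has $|\vartheta|<\pi/2$. The angle is continuous in $s$ and vanishes at $s=0$. From $M^\top=O(-\vartheta)MO(-\vartheta)$ and $M^{-1}=O(\pi/2)M^\top O(-\pi/2)$, we get
$$M\,O(\pi/2-\vartheta)\,M\,O(3\pi/2-\vartheta)=I .$$
This word has duration $2s+(2\pi-2\vartheta)/\Omega$. By continuity, the normalized transition $I$ is realizable in every duration of at least $2\pi/\Omega$.

*Growth.* Start from $(\xi,\dot\xi)=(1,0)$ and keep the link on until $\xi$ first vanishes. During this time $\xi$ decreases and $|\dot\xi|\le\sqrt\mu$. The energy $(\dot\xi^2+\mu\xi^2)/2$ thus drops by at most $\gamma\sqrt\mu$. At the end,
$$\dot\xi^2\ge\mu-2\gamma\sqrt\mu>\gamma^2 .$$
Now keep the link off for a time $s$. As $s\to\infty$, the unnormalized transition of the whole word tends to a matrix with eigenvector $(1,0)$ and eigenvalue $\dot\xi/\gamma<-1$. For large $s$, its spectral radius therefore exceeds one.

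Repeating this word gives a continuous path $E(t)$ of normalized transitions with $E(0)=I$. For some $\lambda>\gamma/2$, it satisfies $\|E(t)\|\ge e^{\lambda t}$ at all multiples of the period.

*Matching.* The normalized target $e^{\gamma T/2}gF(T)$ has norm between $1$ and a constant times $e^{\gamma T/2}$. Hence it has the same norm as $E(t)$ for some $t\le\gamma T/(2\lambda)+\mathrm{const}$. By the singular value decomposition, it equals $E(t)$ multiplied on both sides by rotations. These take total time at most $4\pi/\Omega$. For large $T$, the remaining time exceeds $2\pi/\Omega$ and is filled by a loop.

**Part (i).** Call a map a *gate* if it acts by $\mathrm{SL}_2(\mathbb R)$ on the plane of one tree link and trivially on the orthogonal complement. Suppose that $gF(T)$ is realized and $g'$ is a gate. Then $g''=F(-T)g'F(T)$ is a gate. Prepending a word with transition $g''F(T')$ realizes $gg'F(T+T')$. Prepending an idle interval increases the duration by any amount. It remains to show that the gates generate $\mathrm{Sp}(\mathcal H)$.

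Connected Lie subgroups generate a connected Lie group whenever their Lie algebras generate its Lie algebra (see [15]). The algebra $\mathfrak{sp}(\mathcal H)$ is spanned by the maps $B(w,w')=w\,\omega(w',\cdot)+w'\,\omega(w,\cdot)$, and
$$[B(w,w),B(w',w')]=4\,\omega(w,w')\,B(w,w').$$
Order the links so that each one after the first shares an agent with an earlier one. Suppose the generated algebra contains $B(w,w')$ for all $w,w'$ in the sum $V$ of the earlier planes, and let $V'$ be the next plane. The form $\omega$ is not identically zero on $V\times V'$, so it is nonzero on a dense subset. The bracket identity then gives $B(w,w')$ for all $(w,w')\in V\times V'$. The planes span $\mathcal H$, so induction proves (i).

**Part (ii).** Choose a word for which the span $\mathfrak a$ in the definition of regularity has maximal dimension. Prepending a word leaves the existing generators unchanged, so all new generators lie in $\mathfrak a$.

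Given $g\in\mathrm{Sp}(\mathcal H)$, use (i) to prepend a word that makes the total transition $gF(T)$. Then prepend an interval with a single link $e$, followed by an idle interval of length $s$. With $\Delta=\mathbf A_e-\mathbf A_\emptyset\neq0$, this shows
$$gF(T+s)\,\Delta\,F(-T-s)g^{-1}\in\mathfrak a\qquad\text{for all }s>0.$$
By analyticity, the same holds at $s=-T$. So $\mathfrak a$ contains all conjugates $g\Delta g^{-1}$. They span a nonzero ideal, and simplicity gives $\mathfrak a=\mathfrak{sp}(\mathcal H)$. ∎

## APPENDIX B: PROOF OF THEOREM III.2

By (4), the attack-free transition of round $r$ is
$$M_r=e^{\mathbf A_{12}\delta_r}F(-\delta_r)\,\big[F(T)|_{\mathcal Z}\oplus\kappa_rG\kappa_{r-1}^{-1}\big].\tag{7}$$

**Part (i).** Let $\zeta=e_1-\mathbf 1/N$, so that $\mathcal D=\operatorname{span}\{\zeta\}^2\oplus\mathcal H$. For identity keys and $\delta_r=0$, the eigenvalues of $M_r$ on $\mathcal D$ are $1$, $\nu$, $1/2$ and $2\nu$. The eigenvalue $1$ is simple, with right eigenvector $(\zeta,0)$ and left eigenvector $(\zeta,\zeta/\gamma)$. Its derivative with respect to $\delta_r$ is
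$$-\frac{\alpha\,\zeta^\top\mathcal L_{12}\zeta}{\gamma\,\zeta^\top\zeta}<0 .$$
For small $\delta_*>0$, the map $M_r|_{\mathcal D}$ at $\delta_r=\delta_*$ is therefore a strict contraction in some norm. It remains so, uniformly, for all nearby durations and keys. Transitions within a round are bounded and the mean velocity decays as $e^{-\gamma t}$, which proves (i).

**Part (ii).** Define
$$\mathcal U=\{(x,v)\in\mathcal H_0:\eta^\top v=0\}.$$
The common kernel of the functionals (5) is $\mathcal U\oplus\operatorname{span}\{(\mathbf 1,0)\}$. By (3), $G\mathcal U=\mathcal U$. By (4) and induction, the attack-free solution from $\chi\in\mathcal U$ equals
$$F(t-rT)\,\kappa_rG^r\chi\in\mathcal H_0,\qquad t\in[t_r,rT].\tag{8}$$
Along this solution, agent 1 stays at rest. Hence the kernel of (5) is unobservable.

Conversely, suppose the output vanishes on $[0,3T]$. The equation of agent 1 during the contacts gives the nine conditions
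$$v_1=v_2=x_1-x_2=0\quad\text{at the times }T,\ 2T,\ 3T.\tag{9}$$

First take identity keys and $\delta_r=\delta_*$, and assume only (9). Then the contact link exerts no force in these three rounds, so $v_1\equiv0$. After subtracting a translation, $x_1\equiv0$.

Let $m_x,m_v$ be the initial mean position and velocity of agents $2,\dots,N$. The equations
$$0=v_2(rT)=\nu^rm_v+(2\nu)^rv_2^{\mathcal H}(0),\qquad r=1,2,$$
give $m_v=v_2^{\mathcal H}(0)=0$. Consequently, $\pi_r=x_2^{\mathcal H}(rT)$ equals $-m_x$ for $r=1,2,3$. By (3),
$$\pi_{r+1}=\tfrac12\pi_r+\nu z_2(2\nu)^r\,\eta^\top v(0),\qquad r=0,1,2.$$
The cases $r=1,2$ give $\eta^\top v(0)=0$ and $m_x=0$. The case $r=0$ then gives $\pi_0=0$. So the translated initial state lies in $\mathcal U$.

Thus (9) has rank six at the nominal parameters. By (7), it has rank at least six nearby. Its kernel always contains the kernel of (5), which has codimension six, so the two kernels coincide. Finally, $\mathcal N\cap\mathcal D=\mathcal U$ has dimension $2N-7$, and $\ell=5$. ∎

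## APPENDIX C: PROOF OF LEMMA III.3

All maps in this proof act on $\mathcal H$. Let $c$ be the end of block 1 and $c'$ the start of block 7. Write $w^s$ for the forced solution that vanishes at time $s$. For an interior switching time $s_k$ of block 2 or 3, put
$$X_k=\Phi(c,s_k)\Delta_k\Phi(s_k,c),\qquad h_k=\Phi(c,s_k)\Delta_kw^c(s_k).$$
For blocks 5 and 6, use the same formulas with $c'$ in place of $c$. The $X_k$ of each of these blocks span $\mathfrak{sp}(\mathcal H)$.

Let $\varphi$ minimize $\sum_k\|X_k\varphi-h_k\|^2$, with the sum taken over block 2. Define $\varphi'$ likewise from block 6. The minimizers are unique, because $\mathfrak{sp}(\mathcal H)$ annihilates no nonzero vector. Set
$$f=\Phi(0,c)\big(w^0(c)+\varphi\big),\qquad f'=w^{c'}(b)-\Phi(b,c')\varphi'.$$
These expressions do not involve block 4. They depend only on $\theta$ and the input, and they are linear in the input.

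The statements below hold for almost every $\theta$ in the event $\psi(w(b))=\varrho$.

*Step 1: a common multiplier.* Let $s_k$ be a coordinate of $\theta$, and put $Y_k=\Phi(b,s_k)\Delta_k\Phi(s_k,b)$. When $s_k$ moves, block 4 adjusts to keep the total transition equal to $\Phi_*$. The derivative of the transition of block 4 is therefore a linear function of $Y_k$, and this function is the same for all $k$. So is the derivative of its switching times, since they come from a fixed right inverse.

By Lemma II.1(ii), the total derivative of $\psi(w(b))$ with respect to $s_k$ vanishes. By (1), there is thus a linear functional $\Lambda$ on $\mathfrak{sp}(\mathcal H)$, depending on $\theta$ but not on $k$, such that
$$\psi\big(\Phi(b,s_k)\Delta_kw(s_k)\big)=\Lambda(Y_k).\tag{10}$$

*Step 2: $h_k$ is linear in $X_k$.* Let $\psi_c=\psi\,\Phi_*\Phi(c,0)^{-1}$. For blocks 2 and 3, the left side of (10) is $\psi_c(h_k+X_kw(c))$, and $Y_k=\Phi(b,c)X_k\Phi(c,b)$. Hence $\psi_c$ annihilates the subspace
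$$\Big\{\sum\lambda_kh_k:\ \sum\lambda_kX_k=0\Big\},$$
where the sums run over these two blocks. This subspace depends only on the times of blocks 2 and 3.

The covector $\psi_c$ depends only on the times of block 1. It has a density, because block 1 is regular and $\mathrm{Sp}(\mathcal H)$ is transitive on nonzero covectors. So the subspace is almost surely zero. It follows that $h_k=\Gamma(X_k)$ on both blocks, for a linear map $\Gamma:\mathfrak{sp}(\mathcal H)\to\mathcal H$. This map is determined by block 2 alone.

*Step 3: the form of $\Gamma$.* For $s_l<s_k$ in block 3, formula (1) gives
$$\frac{\partial X_k}{\partial s_l}=[X_k,X_l],\qquad \frac{\partial h_k}{\partial s_l}=X_kh_l-X_lh_k.\tag{11}$$
Apply Lemma II.1(ii) to $h_k-\Gamma(X_k)$ as a function of $s_l$, noting that $\Gamma$ does not depend on $s_l$. We obtain
$$\Gamma([X,Y])=X\Gamma(Y)-Y\Gamma(X)$$
for $X=X_k$ and $Y=X_l$. By antisymmetry and bilinearity, this holds on all of $\mathfrak{sp}(\mathcal H)$.

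Whitehead's first lemma [16, Ch. III] states that a linear map with this property, from a semisimple real Lie algebra to a finite-dimensional module, is evaluation at a fixed vector. By the definition of $\varphi$, that vector is $\varphi$, so $h_k=X_k\varphi$. Substituting into (10) for block 2 gives
$$\Lambda(Y)=\psi(Yn)\ \text{ for all }Y,\qquad n=\Phi(b,c)\big(w(c)+\varphi\big)=\Phi_*(w_0+f).$$

*Step 4: the other side.* Repeat Steps 2 and 3 with blocks 7, 6, 5 in place of blocks 1, 2, 3. The covector $\psi\,\Phi(b,c')$ depends only on block 7 and has a density. Now take $s_k<s_l$ in block 5. Both derivatives in (11) change sign, so the resulting identity is the same. Therefore
$$\Lambda(Y)=\psi(Yn')\ \text{ for all }Y,\qquad n'=\Phi(b,c')\big(w(c')+\varphi'\big)=w(b)-f'.$$
If $n\neq n'$, then $Y(n-n')$ ranges over all of $\mathcal H$, which contradicts $\psi\neq0$. Hence $n=n'$. ∎

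## APPENDIX D: PROOF OF THEOREM III.4

Fix $\mathbf x_0$ and the attacker's private randomness. Let $\mathcal E_r$ be the event that there is no alarm by time $rT$.

As a reference, take the attack-free trajectory whose initial state has least norm among those that explain $y$ on $[0,3T]$, or zero if there is none. It is determined by the first three rounds. Let $\tilde{\mathbf x}$ be the deviation of $\mathbf x$ from it. By Theorem III.2(ii), for $r\ge3$,
$$\tilde v_1=u_s\quad\text{almost everywhere on }[0,rT],\ \text{on the event }\mathcal E_r.\tag{12}$$

Fix $r\ge4$ and condition on all random variables of the first $r-1$ rounds. This fixes $\tilde{\mathbf x}((r-1)T)$ and $\kappa_{r-1}$. Because the delay is $2T$, it also fixes the attack signals in rounds $r$ and $r+1$. Write $w_r=\tilde{\mathbf x}^{\mathcal H}((r-1)T)$. Let $f_r,f_r'$ be the functions of Lemma III.3 for the $\mathcal H$-component of the input in round $r$.

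*Step 1: one round.* On $\mathcal E_r$, equation (12) fixes the deviation of agent 1 throughout round $r$. The equation of agent 1 then determines $\tilde x_2$ during the contact. So the deviations of agents 1 and 2 at time $rT$ are the same for all outcomes in $\mathcal E_r$.

These two agents are isolated from the rest during the contact. Integrating backward shows that their deviations at $t_r$ depend only on $\delta_r$. The same holds for $\tilde{\mathbf x}^{\mathcal Z}(t_r)$, which is unaffected by the blocks, and hence for $\tilde{\mathbf x}^{\mathcal P}(t_r)$.

Condition also on $\delta_r$ and $\kappa_r$. Apply Lemma III.3, with $\psi(w)$ equal to the position of agent 2 in $e^{\mathbf A_{\mathcal T}(t_r-b_r)}w$. Almost surely on $\mathcal E_r$,
$$\tilde{\mathbf x}^{\mathcal H}(b_r)=\Phi_r(w_r+f_r)+f_r'.$$
Let $\hat{\mathbf x}$ be the solution of (2) on $[b_r,rT]$ with $\hat{\mathbf x}(b_r)=\tilde{\mathbf x}^{\mathcal Z}(b_r)+f_r'$, and put
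$$\chi_r=G\kappa_{r-1}^{-1}(w_r+f_r).$$
Both depend only on $\theta_r$ and $\delta_r$. By (4),
$$\tilde{\mathbf x}(t_r)=\hat{\mathbf x}(t_r)+F(-\delta_r)\kappa_r\chi_r.\tag{13}$$

Taking $\mathcal P$-components shows that $\kappa_r\chi_r^{\mathcal P}$ equals a vector determined by $\theta_r$ and $\delta_r$. If $\chi_r^{\mathcal P}\neq0$, then $\kappa_r\chi_r^{\mathcal P}$ has a conditional density, and this equality has probability zero. Hence $\chi_r\in\mathcal H_0$ almost surely on $\mathcal E_r$.

*Step 2: two rounds.* Work on $\mathcal E_{r+1}$. Since $\kappa_r\chi_r\in\mathcal H_0$, equation (13) gives $w_{r+1}=\hat{\mathbf x}^{\mathcal H}(rT)+\kappa_r\chi_r$. Therefore
$$\chi_{r+1}=G(\chi_r+\kappa_r^{-1}d),\qquad d=\hat{\mathbf x}^{\mathcal H}(rT)+f_{r+1}.$$
The vector $d$ depends only on $\theta_r$, $\delta_r$ and $\theta_{r+1}$.

Let $\psi_0(w)$ be the position of agent 2 in $Gw$. By (3), $\psi_0$ is nonzero on $\mathcal P$, and on $\mathcal H_0$ it is the nonzero functional $\nu z_2\eta^\top v$. Step 1 for round $r+1$ gives
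$$\psi_0(\chi_r)+\psi_0(\kappa_r^{-1}d^{\mathcal P})+\psi_0(\kappa_r^{-1}d^{\mathcal H_0})=0.$$
Given $\theta_r,\delta_r,\theta_{r+1}$, the first term is fixed and the other two are independent. If $d\ne0$, at least one of them has a density, so the equality has probability zero. Almost surely on $\mathcal E_{r+1}$, we conclude that
$$d=0,\qquad \chi_r\in\mathcal U,\qquad \chi_{r+1}=G\chi_r.\tag{14}$$

*Step 3: the checkpoint.* Fix $\theta_r$ and $\theta_{r+1}$. On $\mathcal E_{r+1}$, three parts of $\hat{\mathbf x}(rT)$ take values that do not depend on $\delta_r$:

- its $\mathcal H$-component, which is $-f_{r+1}$ by (14);
- the state of agent 1, which agrees with that in $\tilde{\mathbf x}(rT)$;
- its mean position and velocity, which are unaffected by switching.

Together they determine $\hat{\mathbf x}(rT)$. Lemma II.1, applied to the switching time $t_r$, gives $(\mathcal L_{\mathcal T}-\mathcal L_{12})\hat x(t_r)=0$ almost surely.

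As a function of $t_r$, the vector $\hat x(t_r)$ is differentiable with derivative $\hat v(t_r)$. A second use of Lemma II.1(ii) gives $(\mathcal L_{\mathcal T}-\mathcal L_{12})\hat v(t_r)=0$.

If $(\mathcal L_{\mathcal T}-\mathcal L_{12})\xi=0$, the first row gives $\xi_1=\xi_2$. Then $\mathcal L_{\mathcal T}\xi=0$, so $\xi$ is a multiple of $\mathbf 1$. Thus $\hat{\mathbf x}(t_r)\in\mathcal R$.

*Step 4: conclusion.* Discard the countably many null events above. By (14) and (8), the last term of (13) is the value at $t_r$ of the attack-free solution from $G^{-4}\chi_4\in\mathcal U$. Adding this solution to the reference proves (6).

For (i), we claim that on $\mathcal E_{r+1}$ the deviation of agent 1 follows the free flow on $[t_4,t_r]$. If $u_s\equiv0$, this follows from (12). Suppose instead that agents 1 and 2 receive no injection. Their deviations agree at each of $t_4,\dots,t_r$ by (6), and hence throughout each contact, which again gives the claim. The rigid differences in (6) therefore lie on one attack-free rigid trajectory, which we add to $\bar{\mathbf x}$.

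For (ii), take the trajectory from $\mathbf x_0$ as the reference. It satisfies (12), and Steps 1–3 now apply from $r=3$ on. Since $w_3=f_3=0$, we have $\chi_3=0$, and (14) makes all later $\chi_r$ vanish. The rigid trajectory in (i) vanishes too, because $\tilde{\mathbf x}(t_3)=0$. ∎

## APPENDIX E: PROOF OF THEOREM III.5

For a topology $q$, define
$$K_q=\operatorname{span}\{\mathbf 1,\ \mathcal L_q^je_m:\ m\in\mathcal M,\ j\ge0\},\qquad \mathcal V_q=(K_q^\perp)^2 .$$
The space $\mathcal V_q$ is $\mathbf A_q$-invariant and lies in $\mathcal D\cap\ker\mathbf C$. Let $U(t)=\Phi(t,0)(\mathcal N\cap\mathcal D)$, which has codimension $\ell$ in $\mathcal D$.

Along a solution in $U(t)$, every monitored position is constant. The mean position is zero and consensus holds, so this constant is zero. While $q$ is active, $x_m\equiv0$ implies $v_m\equiv0$ and $(\mathcal L_qx)_m\equiv0$. Since $(\mathcal L_qx,\mathcal L_qv)$ is again a solution, induction gives
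$$U(t)\subseteq\mathcal V_q,\qquad\text{and hence}\qquad \ell\ge2(\dim K_q-1).\tag{15}$$

**Part (i).** If $\ell\le4$, every topology that is used has $\dim K_q\le3$. There are two cases.

- Some topology used after $T_0$ has $\dim K_q=3$. Then $U(t)=\mathcal V_q$ while it is active.
- All topologies used after $T_0$ have $\dim K_q=2$. Then $\mathcal M=\{m\}$ and $K_q=\operatorname{span}\{\mathbf 1,e_m\}$ for all of them, so they share the invariant subspace $\mathcal V_q$.

In both cases, some $q$ is active on an interval $[t',t'']$ with rational endpoints after $T_0$, and every state in $\mathcal V_q$ at time $t''$ produces zero output from then on. There are countably many triples $(q,t',t'')$, so one of them has this property with positive probability. Fix it.

Choose three agents other than a monitored agent $m$. For vectors supported on them, orthogonality to $K_q$ imposes at most two conditions, so some nonzero such vector $\xi$ lies in $K_q^\perp$. Inject $u_a=\xi$ on $[t''-\varepsilon,t'']$.

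On the event above, the deviation stays in $\mathcal V_q$ until $t''$ and never affects the output. At $t''$ it equals $\varepsilon(0,\xi)+O(\varepsilon^2)$, which is nonzero for small $\varepsilon$. Transitions are invertible and preserve $\mathcal D$, so the attack evades detection.

**Part (ii).** Let $\mathcal N_t$ be the space of initial states in $\mathcal D$ with zero output on $[0,t]$. These spaces decrease with $t$, so they equal $\mathcal N\cap\mathcal D$ for all large $t$. As above, we can fix $(q,t',t'')$ with $t'>T_0$ so that the following event has positive probability: $\ell<2k$, $\mathcal N_{t'}=\mathcal N\cap\mathcal D$, and $q$ is active on $[t',t'']$.

Let $S$ be the space of vectors in $K_q^\perp$ supported on the $k$ compromised agents. One monitored agent is omitted, so $\dim S\ge k-\dim K_q+1$. Under $q$, inputs with values in $S$ keep the deviation in $\mathcal V_q$. They can reach every point of $S^2$ at time $t''$, because $\mathbf A_q(0,\xi)=(\xi,-\gamma\xi)$.

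By (15), the codimension of $U(t'')$ in $\mathcal V_q$ is
$$\ell-2(\dim K_q-1)<2\dim S .$$
So $U(t'')\cap S^2\ne\{0\}$. At time $t'$, the attacker computes $e^{\mathbf A_q(t''-t')}\Phi(t',0)\mathcal N_{t'}$ from the past of $\sigma$. If this space contains a nonzero point of $S^2$, the attacker applies an input that steers the deviation to such a point under $q$. On our event, the computed space is $U(t'')$, and the attack evades detection.

**Part (iii).** For $0\le j\le h$, the vector $\mathcal L_q^je_m$ vanishes at agents farther than $j$ from $m$. It is nonzero at agents at distance exactly $j$, since all shortest paths contribute with the sign $(-1)^j$. These $h+1$ vectors are independent, and (15) gives $\ell\ge2h$. ∎
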